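# A fair-game proof of the extended greedy curvature bound for cardinality-constrained monotone submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms are the usual way to maximize a normalized monotone submodular function under a cardinality constraint. For this class of problems, Welikala, Cassandras, Lin and Antsaklis (2022) certified the greedy solution by a performance bound based on the *extended greedy curvature*. Their proof uses six lemmas and the Nemhauser–Wolsey–Fisher guarantee. In this paper, the existing proofs are first reviewed. The full theorem is then proved from the definitions, using one elementary inequality and a fair game played backwards along the greedy sequence. No auxiliary optimization problem is introduced and no recurrence is solved. The constant $1-(1-1/N)^N$, where $N$ is the cardinality limit, enters as the probability of winning the game. Finally, a small coverage problem illustrates the argument.

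*Keywords:* Submodular maximization; Greedy algorithms; Performance bounds; Multi-agent coverage

## 1. Introduction

A set function is *submodular* when an element contributes less to a set the more that set already contains. Objectives of this kind occur in sensor placement, coverage control and many other decision problems (Dutta, Gharesifard, & Smith, 2026). Since maximizing them is NP-hard, one commonly accepts a greedy solution together with a *performance bound*, i.e., a guaranteed fraction of the optimal value.

For a normalized monotone submodular objective and at most $N$ selected elements, Nemhauser, Wolsey, and Fisher (1978) proved the bound $1-(1-1/N)^N$. Conforti and Cornuéjols (1984) sharpened it using curvature measures. In the same setting, Welikala, Cassandras, Lin, and Antsaklis (2022) introduced the extended greedy curvature, obtained by letting the greedy algorithm run beyond iteration $N$. Their Theorem 1 states that it yields a valid performance bound. This bound was later compared with other curvature bounds on a wider class of coverage problems by Welikala and Cassandras (2024).

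In this paper, we give a short, self-contained proof of that theorem under its original assumptions. The main step treats the greedy gains as stakes in a sequence of fair bets. A player who wins a bet holds at least the optimal value, and a player who loses them all holds an earlier greedy value. Taking the mean proves the required inequality.

We know of no other published proof of this theorem, but one much shorter than the original can be assembled from known results (Section 3.2). We therefore compare with both. Relative to the original, we dispense with the auxiliary problems, their supporting lemmas and the cited guarantee. Relative to the assembled proof, the saving is a single step, namely the recurrence and the induction that solves it.

Section 2 fixes the notation and Section 3 reviews the existing proofs. Section 4 contains the new proof, Section 5 gives a coverage example, and Section 6 concludes.

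## 2. Preliminaries

We follow the notation of Welikala et al. (2022). Let $X$ be a ground set with $M$ elements and let $f:2^X\to\mathbb R_{\ge0}$. The *marginal gain* of $x$ at $A$ is $\Delta f(x|A)\triangleq f(A\cup\{x\})-f(A)$.

**Definition 1.** The function $f$ is a *polymatroid* set function if it is:

(a) *normalized*: $f(\emptyset)=0$;

(b) *monotone*: $f(B)\le f(A)$ whenever $B\subseteq A\subseteq X$;

(c) *submodular*: $\Delta f(x|A)\le\Delta f(x|B)$ whenever $B\subseteq A\subseteq X$ and $x\in X\setminus A$.

**Submodular maximization problem.** Given a polymatroid set function $f$ and an integer $N$ with $1<N<M$, find

$$Y^*\in\underset{Y\subseteq X,\ |Y|\le N}{\arg\max}\ f(Y). \tag{1}$$

As in the original theorem, ratios with denominator $f(Y^*)$ presuppose $f(Y^*)>0$. This excludes only $f\equiv0$.

**The greedy solution.** Put $Z^0=\emptyset$. For $t=1,\dots,M$, let $z^t$ maximize $\Delta f(x|Z^{t-1})$ over $x\in X\setminus Z^{t-1}$, with ties broken arbitrarily, and set

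$$Z^t\triangleq Z^{t-1}\cup\{z^t\},\qquad g_t\triangleq f(Z^t)-f(Z^{t-1})\ge0.$$

The *greedy solution* is $Y^G\triangleq Z^N$, and $Z^M=X$.

**Definition 2.** A *performance bound* is a number $\beta$ with $\beta\le f(Y^G)/f(Y^*)$.

**The extended greedy curvature.** Let $\beta_f\triangleq1-(1-1/N)^N$ and $m\triangleq\lfloor M/N\rfloor$. For $S\subseteq X$, write

$$U(S)\triangleq f(S)+\max_{Y\subseteq X\setminus S,\ |Y|\le N}\ \sum_{y\in Y}\Delta f(y|S). \tag{2}$$

Welikala et al. (2022, Eqs. (29)–(30)) define

$$\alpha_u^i\triangleq\begin{cases}U(Z^{i-1}) & \text{if } i=1,N+1,\dots,(m-1)N+1,\\[2pt] f(Z^{i-N})+\dfrac{1}{\beta_f}\left[f(Z^i)-f(Z^{i-N})\right] & \text{if } i=N,2N,\dots,mN,\\[6pt] f(X) & \text{if } i=M.\end{cases} \tag{3}$$

Let $\bar Q$ be the set of indices listed in (3). For a nonempty $Q\subseteq\bar Q$, the *extended greedy curvature* is

$$\alpha_u\triangleq\min_{i\in Q}\alpha_u^i. \tag{4}$$

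When $M=mN$, two lines of (3) apply to $i=M$. Everything below holds for either value.

## 3. A brief review of existing proofs

The task is to show that every line of (3) is at least $f(Y^*)$. None of the results reviewed here is assumed in Section 4.

### 3.1. Auxiliary problems (Welikala et al., 2022)

The original proof cuts the greedy sequence into blocks of length $N$ and attaches a residual maximization problem to each block. It shows that these problems have polymatroid objectives (their Lemma 1) and bounds their optimal values in two ways (Lemmas 3 and 4). It then relates consecutive problems (Lemma 5), sums over the blocks (Lemma 6), and converts between upper bounds and performance bounds (Lemma 2). The constant $\beta_f$ is imported in Lemma 4 from Nemhauser et al. (1978), so a complete account must include their proof as well.

### 3.2. The gap recurrence (Nemhauser et al., 1978; Balkanski, Qian, & Singer, 2021)

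The inequality $f(Y^*)\le U(S)$ goes back to Nemhauser et al. (1978) and is a familiar data-dependent bound (Minoux, 1978; Leskovec et al., 2007). It covers the first and third lines of (3).

The second line is a case of the "Marginal" bound of Balkanski et al. (2021, Proposition 4), which follows the classical greedy analysis. One derives the recurrence

$$f(Y^*)-f(Z^t)\le\left(1-\tfrac1N\right)\left[f(Y^*)-f(Z^{t-1})\right],$$

iterates it by induction, and solves for $f(Y^*)$. Together, these arguments form the simplest earlier route to the theorem that we know.

### 3.3. Dual certificates (Chakrabarty & Cote, 2023)

Chakrabarty and Cote observe that every probability distribution over subsets of $X$ gives a dual upper bound on $f(Y^*)$. They also note that a distribution can be fitted to the greedy algorithm. Their primal–dual analysis still passes through the recurrence above (their Claim 2).

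The idea of averaging over a random set is thus not new, and our game can be viewed as a way to generate such a set. Equating a player's initial and mean final fortunes is also a classical device, familiar from the gambler's ruin problem (Feller, 1968, Ch. XIV). We have not seen it applied to the greedy gains as below.

## 4. The new proof

### 4.1. Preliminary theoretical result

Submodularity is used only in the following classical lemma (Nemhauser et al., 1978), given with its usual proof.

**Lemma 1.** *For problem (1), $f(Y^*)\le U(S)$ for every $S\subseteq X$.*

**Proof.** Write $Y^*\setminus S=\{y_1,\dots,y_k\}$, where $k\le N$. By monotonicity and then submodularity,

$$f(Y^*)\le f(S\cup Y^*)=f(S)+\sum_{j=1}^k\Delta f(y_j|S\cup\{y_1,\dots,y_{j-1}\})\le f(S)+\sum_{j=1}^k\Delta f(y_j|S)\le U(S).\qquad\square$$

### 4.2. The extended greedy curvature bound

**Theorem 1** (Welikala et al., 2022). *For problem (1) with $f(Y^*)>0$ and any nonempty $Q\subseteq\bar Q$, the greedy solution satisfies*

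$$\beta_u\triangleq\frac{f(Y^G)}{\alpha_u}\le\frac{f(Y^G)}{f(Y^*)}.$$

**Proof.** It suffices to show that $f(Y^*)\le\alpha_u^i$ in each line of (3). The first and third lines are Lemma 1 with $S=Z^{i-1}$ and $S=X$. For the second, note that no marginal gain at $Z^{t-1}$ exceeds $g_t$, so

$$f(Y^*)\le U(Z^{t-1})\le f(Z^{t-1})+Ng_t,\qquad 1\le t\le M. \tag{5}$$

A player starts with fortune $f(Z^i)$. For $t=i,i-1,\dots,i-N+1$, she pays $g_t$ for an independent ticket that returns $Ng_t$ with probability $1/N$ and nothing otherwise. She stops at her first win.

If she wins at $t$, she ends with $f(Z^{t-1})+Ng_t$, which is at least $f(Y^*)$ by (5). If all $N$ tickets lose, which has probability $1-\beta_f$, she ends with $f(Z^{i-N})$. Each ticket has mean profit zero and its outcome is independent of whether she buys it, so her mean final fortune is $f(Z^i)$. Hence

$$f(Z^i)\ge\beta_f f(Y^*)+(1-\beta_f)f(Z^{i-N}), \tag{6}$$

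which is the inequality $f(Y^*)\le\alpha_u^i$. $\square$

### 4.3. Discussion

The only probabilistic fact needed is linearity of expectation on a finite space. Explicitly, let $\xi_t\in\{0,N\}$ be the return of ticket $t$ per unit paid, and let $b_t\in\{0,1\}$ indicate that it is bought. The final fortune is

$$f(Z^i)+\sum_{t=i-N+1}^{i}b_t(\xi_t-1)g_t.$$

Every summand has mean zero, because $\mathbb E\,\xi_t=1$ and $b_t$ depends only on the $\xi_s$ with $s>t$.

The game also explains the second line of (3): $\alpha_u^i$ is exactly the mean final fortune of the player, given that she wins. For $i=N$, inequality (6) is the Nemhauser–Wolsey–Fisher guarantee, which is therefore proved here and not assumed.

**Remark 1.** The player wins at $t$ with probability $\frac1N(1-\frac1N)^{i-t}$. These are the same weights that unrolling the recurrence of Section 3.2 places on the inequalities (5). The game removes the need to compute or sum them, and it gives (6) directly. The simplification over Section 3.2 is thus one of structure. We do not claim a new inequality, or fewer lines than a terse writing of that recurrence.

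The proof also shows that the second line of (3) never improves on the best bound of the form (2) along the greedy sequence. Tang et al. (2020, Theorem 6.6) made the corresponding comparison for the first $N$ iterations, with the constant $1-1/e$.

**Corollary 1.** *Under the assumptions of Theorem 1, $U_{\min}\triangleq\min_{0\le t\le M}U(Z^t)$ satisfies $f(Y^*)\le U_{\min}\le\alpha_u$.*

**Proof.** The first inequality is Lemma 1. The proof of Theorem 1 uses nothing about the number $f(Y^*)$ except that it is at most every $U(Z^t)$. It therefore applies with $U_{\min}$ in its place. $\square$

## 5. Application to a multi-agent coverage problem

Suppose $N=2$ agents are to be placed among $M=4$ sites. Every site covers a common region of event mass $3$ and a private region of mass $1$. The covered mass is the polymatroid set function with $f(\emptyset)=0$ and $f(S)=3+|S|$ for $S\ne\emptyset$. The greedy values $f(Z^0),\dots,f(Z^4)$ are $0,4,5,6,7$, and $\beta_f=3/4$.

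For $i=2$, the player starts with $5$ and pays first $g_2=1$ and then, if she loses, $g_1=4$.

| Outcome | Probability | Final fortune |
|---|---|---|
| Win at $t=2$ | $1/2$ | $6$ |
| Win at $t=1$ | $1/4$ | $8$ |
| No win | $1/4$ | $0$ |

Her mean final fortune is $5$, and her mean given a win is $\alpha_u^2=20/3$. The other values in (3) are $\alpha_u^1=8$, $\alpha_u^3=7$, and $\alpha_u^4=23/3$ or $7$. With $Q=\bar Q$, Theorem 1 therefore gives $\beta_u=3/4$. Here $U_{\min}=U(Z^1)=6$, so Corollary 1 gives the strictly better bound $5/6$.

## 6. Conclusion

We proved the extended greedy curvature bound for normalized monotone submodular maximization under a cardinality constraint, with no additional assumptions and no appeal to outside results. Two of its three families of upper bounds are instances of one classical inequality. The remaining family follows by averaging that inequality over the outcome of a fair game.
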